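# Efficient estimation of hidden population size from a single respondent-driven sampling survey of an Erdős–Rényi network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A respondent-driven sampling survey records who recruited whom, in which order, and how many contacts each respondent has. We ask how accurately these data determine the population size $N$ when the network is an Erdős–Rényi graph of unknown density $\rho$. We assume breadth-first recruitment with a fixed number $C\ge2$ of coupons, a growing sample of size $n=o(N/\log N)$, mean degree $\lambda=N\rho\ge3\log\log N$, and $\rho$ bounded away from one. If recruiters use every coupon they can, the local minimax asymptotic variance for $\log N$ is $1/I$, where

$$I=\frac{n^2}{2N}\,\frac{\lambda^Ce^{-\lambda}}{C!}+\frac{n^3}{12\lambda N^2}+\frac{n\rho^2}{2(1-\rho)^2}.$$

An explicit estimator attains this variance whenever $I\to\infty$, and otherwise consistent estimation is impossible. Consistency at all these densities is therefore possible exactly when $n/N^{6/7}\to\infty$. Unused coupons add nothing asymptotically once $\lambda\ge(1/3+\epsilon)\log N$, well below the connectivity threshold. We also find the optimal rate when a given number of recruiters withhold coupons, provided the survey is completed and their decisions depend only on the respondents interviewed so far.

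*Keywords:* asymptotic efficiency; censoring; chain-referral sampling; minimax bounds; random graphs; respondent-driven sampling.

## 1 Introduction

*Respondent-driven sampling* (RDS) reaches a population without a sampling frame by letting its members recruit one another (Heckathorn, 1997). A few *seeds* pass *coupons* to their contacts, or *neighbours*, who join the study and receive coupons in turn. The investigator learns who recruited whom and each respondent's number of neighbours, or *degree*. Neighbours are not named, so a tie between two respondents is seen only if a coupon travelled along it.

Several methods estimate the population size $N$ from such a survey. Handcock et al. (2015) use the decline of degrees along the sample, building on the theory of successive sampling (Bickel et al., 1992). Berchenko et al. (2017) model the recruitment times, as do Crawford et al. (2018) in a Bayesian analysis of an Erdős–Rényi network. Khan et al. (2018) and Yauck (2022) collect additional data, namely hashed identifiers and reports of coupon offers.

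Our starting point is Yauck et al. (2024). They assume an Erdős–Rényi network and argue that a recruiter left with an unused coupon has run out of unrecruited neighbours. Their likelihood treats the numbers of recruits as censored binomial variables and does not use the degrees. When recruiters withhold coupons, they replace point estimates by identification bounds.

How much do unused coupons reveal compared with the rest of the survey, and how many respondents are needed? To our knowledge, no efficiency bound is available for the joint data on recruitments and degrees. The large-sample results reviewed by Cheng et al. (2020) concern simpler designs, and the limit theorems of Cousien et al. (2021) describe the growth of the survey. The difficulty is that all observations are linked through unobserved ties between respondents.

This paper determines the bound, with its constant, and constructs an estimator that attains it. We treat breadth-first surveys with a fixed number of coupons, $n=o(N/\log N)$ respondents, and mean degrees from $3\log\log N$ up to a fixed fraction of $N$. The information is a sum of three terms, arising from unused coupons, the decline of degrees, and the dispersion of degrees. The first two effects are those exploited by Yauck et al. (2024) and Handcock et al. (2015). The third term is the reciprocal of the classical variance for estimating a binomial index (Blumenthal and Dahiya, 1981). We show that together they exhaust the information in the survey.

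Section 2 describes the design. Section 3 presents the estimator, the efficiency bound and the required sample sizes. Section 4 treats withheld coupons, and Section 5 evaluates the formulas at the dimensions of two published surveys.

## 2 Sampling design

The population is an undirected graph $G$ on $N$ vertices. Respondents are numbered in order of recruitment, and $A_{ui}$ indicates a tie between $u$ and $i$.

- Step 1. A fixed number $s\ge1$ of seeds are chosen independently of $G$. Put $S_1=s$.
- Step 2. Respondents take turns in numerical order. At the start of turn $i$, $S_i$ people have been recruited. Respondent $i$ reports the degree $d_i$ and receives $c_i=\min(C,n-S_i)$ coupons.
- Step 3. Respondent $i$ has $Y_i$ unrecruited neighbours and recruits $Z_i\le W_i:=\min(Y_i,c_i)$ of them. Put $S_{i+1}=S_i+Z_i$.

The survey is *completed* after $n$ turns. It *dies* earlier if $S_{i+1}=i<n$.

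**Definition 1 (Observed data).** Let $k_i=d_i-\mathbf 1\{i>s\}$ count the neighbours of $i$ other than the recruiter of $i$. The observed data are the pairs $(k_i,Z_i)$, in order.

These data are equivalent to the recruitment forest, the order of recruitment and the degrees. As in the likelihood of Yauck et al. (2024), recruitment times enter only through their order. We write $J_i=k_i-Y_i$ for the unobserved number of already recruited neighbours of $i$, excluding the recruiter.

## 3 Methodology

### 3.1 Model assumptions

**Assumption 1 (Random graph model).** $G\sim\mathcal G(N,\rho)$, with both $N$ and $\rho$ unknown. We write $\lambda=N\rho$.

Let $\mathcal F_i$ be generated by the ties among $1,\dots,i$ and by $(k_u,Y_u,Z_u)_{u\le i}$.

**Assumption 2 (Recruitment policy).** Given $G$ and the earlier turns, the law of $Z_i$ depends only on $\mathcal F_{i-1}$, $(A_{ui})_{u<i}$, $k_i$ and $Y_i$. The recruits are a uniformly random ordered selection from the unrecruited neighbours of $i$.

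We call the rule for drawing the $Z_i$ a *policy*. It may depend on $(N,\rho)$.

**Assumption 3 (Asymptotic regime).** $C\ge2$ is fixed and, as $N\to\infty$,

$$n\to\infty,\qquad \frac{n\log N}{N}\to0,\qquad \lambda\ge3\log\log N,\qquad \limsup\rho<1.$$

Assumptions 1–3 hold throughout. The next one is the coupon policy of Yauck et al. (2024), and is dropped in Section 4.

**Assumption 4 (Compliance).** $Z_i=W_i$ for every $i$.

### 3.2 Model for the observed data

Put

$$\ell_i=\log(1-i/N),\quad m_i=\lambda+\ell_i,\quad b_i=(N-S_i)\rho,\quad a_i=m_i-b_i,\quad \pi_i=a_i/m_i .$$

Let $r_i$ be the following law for one turn:

$$k_i\sim\mathrm{Bin}(N,m_i/N),\qquad Y_i\mid k_i\sim\mathrm{Bin}(k_i,1-\pi_i),\qquad W_i=\min(Y_i,c_i).\tag{1}$$

**Proposition 1 (Removing the unobserved ties).** *For any sequence of policies, the law $P$ of the history $\mathcal F_n$ is within $o(1)$ in total variation of a law $Q$ under which, at each turn, $(k_i,W_i)$ has the law (1) given $\mathcal F_{i-1}$.*

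In particular, the degrees behave as independent binomial variables, whatever the policy. All proofs not given in the text are in the Supplementary Material.

### 3.3 Inferential procedures for $N$

Define

$$I_1=\frac{n^2}{2N}\frac{\lambda^Ce^{-\lambda}}{C!},\qquad I_2=\frac{n^3}{12\lambda N^2},\qquad I_3=\frac{n\rho^2}{2(1-\rho)^2},$$

and put $I_0=I_2+I_3$ and $I=I_1+I_0$.

Bars denote averages over $i\le n$, and $\hat\sigma^2=n^{-1}\sum_i(k_i-\bar k)^2$. Let

$$\mathcal T=\{i:k_i=c_i=C\},\qquad U=\#\{i\in\mathcal T:Z_i<C\}.$$

A compliant member of $\mathcal T$ has a coupon left exactly when one of those $C$ neighbours is already in the study. Thus $U$ counts recaptures without identifying anyone.

For a trial value $x\in(0,1/(2n)]$ of $1/N$, put $\ell_i(x)=\log(1-ix)$, $\hat\lambda(x)=\bar k-\bar\ell(x)$ and

$$\hat\phi_i(x)=1-\left\{\frac{(1-S_ix)\hat\lambda(x)}{\hat\lambda(x)+\ell_i(x)}\right\}^C .$$

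The three estimating functions are

$$\begin{aligned}
\Psi_1(x)&=\frac1x\Big\{U-\sum_{i\in\mathcal T}\hat\phi_i(x)\Big\},\\
\Psi_2(x)&=\frac1{\bar k}\sum_{i=1}^n(\bar\imath-i)\{k_i-\ell_i(x)\},\\
\Psi_3(x)&=\frac{n\bar k^2}{2\hat\sigma^4}\{\bar k(1-\bar kx)-\hat\sigma^2\}.
\end{aligned}$$

Let $1/\hat N$ be the smallest root of $\Psi_1+\Psi_2+\Psi_3$. Let $1/\hat N_0$ be the smallest root of $\Psi_2+\Psi_3$, which uses only the degrees. Each estimator takes an arbitrary value when its definition fails.

**Theorem 1 (Asymptotic normality).** *Under compliance, if $I\to\infty$, then*

$$\sqrt I\,\log(\hat N/N)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*Moreover, $\hat I=U+n^3/(12\bar k\hat N^2)+n\bar k^4/(2\hat\sigma^4\hat N^2)$ satisfies $\hat I/I\to1$ in probability.*

An asymptotic 95% confidence interval is therefore $\hat N\exp(\pm1.96\,\hat I^{-1/2})$. To show that it cannot be improved, we compare populations that give the same expected average degree under (1).

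**Definition 2 (Companion populations).** For an integer $N'\in[N/2,N]$, put

$$h=N/N'-1,\qquad \lambda'=\lambda+\bar\ell(1/N)-\bar\ell(1/N'),\qquad \rho'=\lambda'/N'.$$

We call $(N',\rho')$ the *$h$-companion* of $(N,\rho)$, and write $P^h$ for the law of its observed data under compliance.

Note that $\lambda\le\lambda'\le\lambda+o(1)$, and that $h=0$ gives the original population. Let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Efficiency bound).** *Let $\tilde N$ be any estimator.*

*(a) If $h^2I$ is bounded, then $P^h$ is contiguous to $P^0$. In particular, if $I\not\to\infty$, then $\tilde N$ cannot be ratio-consistent both for $(N,\rho)$ and for its companion of size $\lceil N/2\rceil$.*

*(b) If $I\to\infty$, then for all $z,\epsilon>0$ there are companions with $h=O(I^{-1/2})$ such that*

$$\limsup_{N\to\infty}P^h\big[\sqrt I\,|\log(\tilde N/N')|\le z\big]\le2\Phi(z)-1+\epsilon.\tag{2}$$

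**Corollary 1 (Required sample size).** *Under compliance, consistent estimation in the sense of Theorems 1 and 2(a) is possible if and only if $n/n^*\to\infty$, where*

$$n^*=\min\big\{(Ne^\lambda/\lambda^C)^{1/2},\ N^{2/3}\lambda^{1/3},\ N^2/\lambda^2\big\}.$$

*An estimator consistent at every density allowed by Assumption 3 exists if and only if $n/N^{6/7}\to\infty$.*

*Proof.* If $n_1,n_2,n_3$ are the three entries of the minimum, then $I\asymp(n/n_1)^2+(n/n_2)^3+n/n_3$. Also $\min(n_2,n_3)\le N^{6/7}$ for all $\lambda$, and $n^*=N^{6/7}$ at $\lambda=N^{4/7}$. ∎

| Mean degree | Source of information at the threshold | $n^*$ |
|---|---|---|
| $3\log\log N\le\lambda\le(\frac13-\epsilon)\log N$ | unused coupons | $(Ne^\lambda/\lambda^C)^{1/2}$ |
| $(\frac13+\epsilon)\log N\le\lambda\le N^{4/7}$ | decline of degrees | $N^{2/3}\lambda^{1/3}$ |
| $\lambda\ge N^{4/7}$ | dispersion of degrees | $N^2/\lambda^2$ |

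As the density grows, the threshold rises from $N^{1/2+o(1)}$ to $N^{6/7}$ and then falls.

**Corollary 2 (When unused coupons are irrelevant).** *If $\lambda\ge(1/3+\epsilon)\log N$ for a fixed $\epsilon>0$ and $I\to\infty$, then $I_0/I\to1$.*

*Proof.* The ratio $I_1^3/I_2^2=18N\lambda^2(\lambda^Ce^{-\lambda}/C!)^3$ does not involve $n$ and tends to zero. Hence $I_1=o(I^{2/3})$. ∎

Yauck et al. (2024) also assume that $G$ is connected. This holds with probability tending to one only if $\lambda-\log N\to\infty$ (Erdős and Rényi, 1959). With a fixed number of coupons, unused coupons thus matter to first order only in networks too sparse to be connected.

## 4 Violations of the coupon distribution policy

**Definition 3 (Violators).** Respondent $i$ is a *violator* if $Z_i<W_i$. For $V=V_N\ge0$, let $\mathcal K(V)$ be the class of policy sequences under which, with probability tending to one, the survey is completed and has at most $V$ violators.

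**Theorem 3 (Estimation under violations).**

*(a) If $I_0\to\infty$, then $\sqrt{I_0}\log(\hat N_0/N)\xrightarrow{\mathcal D}\mathcal N(0,1)$ throughout $\mathcal K(n)$.*

*(b) If $I\to\infty$ and $V=o(I)$, then $\log(\hat N/N)=O_P(I^{-1/2}+V/I)$ throughout $\mathcal K(V)$. If $V=o(\sqrt I)$, the conclusions of Theorem 1 hold.*

Under Assumption 2, a point estimate can therefore remain consistent with no limit on the number of violators. The next result shows that the better of the two estimators has the optimal rate whenever that rate tends to zero.

**Theorem 4 (The cost of violations).** *Let $\tilde N$ be any estimator, and put*

$$R=\min\big\{1,\ I^{-1/2}+V/I,\ I_0^{-1/2}\big\}.$$

*(a) There are companions with $h=O(R)$, and policies for them in $\mathcal K(V)$, under which $\log(\tilde N/N')$ is not $o_P(R)$.*

*(b) Suppose that $I_0\to\infty$ and $V\sqrt{I_0}/I_1\to\infty$. For all $z,\epsilon>0$ there are companions with $h=O(I_0^{-1/2})$, and policies for them in $\mathcal K(V)$, under which (2) holds with $I_0$ in place of $I$. Thus $\hat N_0$ is efficient.*

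For example, let $\lambda=(\log\log N)^2$, and allow a fraction $\eta$ of respondents to be violators. Up to factors $N^{o(1)}$,

$$R=\min\Big\{1,\ \frac{\sqrt N}{n}+\frac{\eta N}{n},\ \frac{N}{n^{3/2}}\Big\}.$$

The fraction of violators should therefore be compared with the sampling fraction $n/N$. Its being small in absolute terms is not enough.

## 5 Illustration with published RDS designs

We insert into the formulas some summaries reported by Yauck et al. (2024). The resulting values are only rough guides, since the theorems are asymptotic.

The Estonian survey of people who inject drugs had $n=600$, $C=3$ and mean degree 17. Taking $\lambda=16$ and the published estimate $N=2000$ gives $(I_1,I_2,I_3)\approx(0.007,0.28,0.02)$. Here the sampling fraction is large, and the degrees vary far more than the model allows.

The Engage survey in Montréal had $n=1179$ and $C=6$, and one external estimate is $N=57781$. These values give $I<0.07$ for all $15\le\lambda\le200$. They also give $I_1<2$ for every $\lambda$, whereas at least 41 violators were reported.

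## 6 Discussion

Under Assumptions 1–4, three simple features of the survey carry all the first-order information about $N$, and each dominates at some density. Withheld coupons can destroy the term $I_1$, but under Assumption 2 they leave $I_2+I_3$ intact.

The lower bounds apply to any larger network model that contains ours. The guarantees for $\hat N$ and $\hat N_0$ need the Erdős–Rényi model and accurately reported degrees. We have not treated bounded mean degree, a non-vanishing sampling fraction, or a growing number of coupons. Our bounds also do not limit methods that model the recruitment times or collect identifiers. They indicate how large a survey must be without such additions.

## SUPPLEMENTARY MATERIAL

### A.1 Conventions and three lemmas

Statements hold for large $N$, error terms are uniform in $i$, and $K$ denotes constants. Put $f=n/N$ and $q=\lambda^{C-1}e^{-\lambda}/(C-1)!$. Then

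$$I_1=\frac{q\rho n^2}{2C}=o(n),\qquad I=O(n),\qquad \rho I_2\to0,\qquad q\log^2N\to0.$$

If turn $i$ takes place, then $S_i\ge i$. Since $a_i=\rho S_i+\ell_i$ and $\lambda\to\infty$,

$$a_i=(1+o(1))\rho S_i,\qquad \pi_i=(1+o(1))S_i/N.\tag{3}$$

By passing to subsequences, it suffices to treat two cases.

- *Dense case:* $\lambda\ge3\log N$. Then $I_1\to0$. By Chernoff's bound, a binomial variable with mean $(1+o(1))\lambda$ is at most $C$ with probability at most $N^{-2}$.
- *Sparse case:* $\lambda=O(\log N)$. Then $n\rho\to0$ and $b_i=\lambda+o(1)$. Let $r_i^*$ be (1) with $k_i\sim\mathrm{Poi}(m_i)$ instead. Under $r_i^*$, the variables $J_i$ and $Y_i$ are independent Poisson with means $a_i$ and $b_i$, and $r_i^*(Y_i<C)=(1+o(1))q$.

For mass functions $g$ and $r$, write $H^2(g,r)=\sum(\sqrt g-\sqrt r)^2$ and $\chi^2(g,r)=\sum(g-r)^2/r$. The first lemma uses the Krawtchouk expansion (see Roos, 2000).

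**Lemma 1.** *Let $g$ be the law of a sum of $L\ge2$ independent Bernoulli$(p_j)$ variables, and let $r=\mathrm{Bin}(L,\theta)$ have variance $\sigma^2>0$. Put*

$$\alpha=\frac{\sum p_j-L\theta}{\sigma},\qquad\beta=\frac{\sum(p_j-\theta)^2}{\sigma^2},\qquad\gamma=\alpha^2+\beta .$$

*Then $H^2(g,r)\le K\gamma$ and, if $\gamma\le1/50$,*

$$\chi^2(g,r)\le\alpha^2+\frac{L}{2(L-1)}(\alpha^2-\beta)^2+K\gamma^3 .$$

*Also, $H^2(g,\mathrm{Poi}(a))\le K\{(\sum p_j-a)^2+\sum p_j^2\}/a$.*

*Proof.* Put $v_j=(p_j-\theta)/\sqrt{\theta(1-\theta)}$, so that $\sum v_j=\sqrt L\alpha$ and $\sum v_j^2=L\beta$. The likelihood ratio of the two Bernoulli vectors is $\prod(1+v_j\xi_j)$, where the $\xi_j$ are the coordinates standardized under Bernoulli$(\theta)$. Conditioning on their sum gives

$$\frac gr=\sum_l \mathsf e_l(v)\,\mathsf e_l(\xi)\Big/\binom Ll,$$

where $\mathsf e_l$ is the $l$th elementary symmetric polynomial. The $\mathsf e_l(\xi)$ are orthogonal with squared norms $\binom Ll$. Hence $\chi^2=\sum_{l\ge1}\mathsf e_l(v)^2/\binom Ll$, and the terms $l=1,2$ are those displayed.

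On the circle $|z|^2=l/(L\gamma)$,

$$\Big|\prod(1+v_jz)\Big|^2\le\exp(2\sqrt L|\alpha||z|+L\beta|z|^2)\le e^{3l}.$$

Cauchy's estimate and $\binom Ll\ge(L/l)^l$ bound the $l$th term by $(e^3\gamma)^l$. This proves the $\chi^2$ bound, and $H^2\le\min(2,\chi^2)$ gives $H^2\le K\gamma$. For the Poisson bound, append variables with $p_j=0$, take $\theta=a/L$, and let $L\to\infty$. ∎

The next lemma is a standard stopping argument (compare Kabanov et al., 1986).

**Lemma 2.** *Let $P$ and $Q$ be laws of a finite discrete sequence, depending on $N$, with conditional laws $P_i$ and $Q_i$ at step $i$.*

*(a) If $\sum_iH^2(P_i,Q_i)\to0$ in $P$-probability, then $\|P-Q\|_{TV}\to0$.*

*(b) If $\sum_i\chi^2(P_i,Q_i)\le t^2+o_P(1)$ under $P$, then $P$ is within $o(1)$ in total variation of a law whose density $\Lambda$ with respect to $Q$ satisfies $\mathbb E_Q\Lambda^2\le e^{t^2}+o(1)$.*

*Proof.* Let $\epsilon\to0$ sufficiently slowly, and put $B=\epsilon$ in (a) and $B=t^2+\epsilon$ in (b). Follow $P_i$ while the running sum, including step $i$, is at most $B$, and follow $Q_i$ afterwards. This changes $P$ by $o(1)$ and makes the sum at most $B$ on every path. Backward induction shows that the Hellinger affinity is then at least $1-B/2$ in (a), and that $\mathbb E_Q\Lambda^2\le e^B$ in (b). ∎

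For two laws $g,r$ of $(k,Y)$ with $Y\le k$, we use three subscripts on a divergence. The subscript "obs" refers to the laws of $(k,\min(Y,c))$, and "deg" to the laws of $k$. The subscript "unc" denotes the part of the defining sum over the uncensored cells, where $Y<c$.

**Lemma 3.** *If $r(Y<c\mid k)\le\omega\le1/2$ for all $k\ge c$, then*

$$H^2_{\rm obs}\le K(H^2_{\rm deg}+H^2_{\rm unc}),\qquad \chi^2_{\rm obs}\le(1+K\sqrt\omega)(\chi^2_{\rm deg}+\chi^2_{\rm unc}).$$

*Proof.* Only the censored cells $\{k,Y\ge c\}$, $k\ge c$, need to be bounded. Let $g_k,r_k$ be the masses of $k$, and $g_k^-,r_k^-$ those of $\{k,Y<c\}$. The censored cell has masses $g_k-g_k^-$ and $r_k-r_k^-\ge(1-\omega)r_k$.

By Cauchy–Schwarz, $\sum_{k\ge c}(g_k^--r_k^-)^2/r_k\le\omega\chi^2_{\rm unc}$. The censored cells therefore contribute at most $(\chi_{\rm deg}+\sqrt\omega\chi_{\rm unc})^2/(1-\omega)$ to $\chi^2_{\rm obs}$.

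For $H^2$, use $\tau(x,y)=(x-y)^2/(x+y)$, which is subadditive and within a factor two of $(\sqrt x-\sqrt y)^2$. If $g_k\le3r_k$, then $r_k-r_k^-\ge(g_k+r_k)/8$, and the cell contributes at most $16\tau(g_k,r_k)+16\tau(g_k^-,r_k^-)$. Otherwise it contributes at most $g_k+r_k\le4\tau(g_k,r_k)$. ∎

For $r_i$ and $r_i^*$, the hypothesis holds with $\omega=C\pi_i=o(1)$.

### A.2 The exact law of one turn

**Lemma 4.** *Given $\mathcal F_{i-1}$, if turn $i$ takes place, then $Y_i\sim\mathrm{Bin}(N-S_i,\rho)$ is independent of $J_i$. The variable $J_i$ is a sum of independent Bernoulli$(p_{ui})$ variables, indexed by the $u\le S_i$ other than $i$ and its recruiter. Put*

$$\delta_i=\Big(\sum_up_{ui}-a_i\Big)^2+\sum_u(p_{ui}-\rho)^2,$$

*with $\delta_i=0$ if the survey has died. Then, for every policy,*

$$\sum_i\mathbb E\delta_i\le K\rho n\log N,\qquad\sum_i\mathbb E\delta_i/i\le K\rho\log^2N .$$

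*Proof.* After the survey ends, number the unrecruited vertices in uniformly random order. Consider an adjacency matrix $A$ and counts $Z_u$ such that $A_{uw}=1$ for $S_u<w\le S_{u+1}$. Summing over the numberings of the vertices shows that this outcome has probability

$$\rho^{|A|}(1-\rho)^{\binom N2-|A|}\prod_u\kappa_u\frac{(N-S_u)_{Z_u}}{(Y_u)_{Z_u}}.$$

Here $|A|$ counts edges, $(x)_z$ is a falling factorial, and $\kappa_u$ is the probability that the policy assigns to $Z_u$. The last ratio equals $\binom{N-S_u}{Y_u}/\binom{N-S_{u+1}}{Y_u-Z_u}$.

Hence the rows $(A_{uw})_{w>u}$ of the respondents can be generated successively, each in three blocks.

1. Fill $(u,S_u]$ with independent Bernoulli$(\rho)$ entries.
2. Draw $Y_u\sim\mathrm{Bin}(N-S_u,\rho)$, draw $Z_u$ from the policy, and fill $(S_u,S_{u+1}]$ with ones.
3. Place $Y_u-Z_u$ ones uniformly in $(S_{u+1},N]$.

For $u<i$, the field $\mathcal F_{i-1}$ determines the blocks of row $u$, their totals, and the entries in columns before $i$. The probability of the first $i-1$ rows depends only on these quantities. Given $\mathcal F_{i-1}$, the remaining ones are therefore uniformly placed within blocks, independently across rows.

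This proves the description of $(J_i,Y_i)$. For $u<i$, $p_{ui}$ is the proportion of ones in row $u$ from column $i$ to the end of its block. For $i<u\le S_i$, $p_{ui}=\rho$.

Now fix $i$. Let $\mathcal G_u$ be generated by the first $u$ complete rows and $Z_1,\dots,Z_u$. We define martingale differences $\xi_u$, $u<i$, for this filtration, with $\xi_u=0$ after the survey dies.

If $i\le S_u$, put $\xi_u=p_{ui}-\rho$. Its conditional variance is at most $\rho/(S_u-i+1)$.

If $i>S_u$, let $\tilde p_u$ be the proportion of ones in row $u$ among columns $w\ge i$ with $w>S_{u+1}$. This equals $p_{ui}$ unless $u$ recruits $i$. Put

$$\xi_u=\Big(\tilde p_u-\frac{Y_u-Z_u}{N-S_{u+1}}\Big)+\Big(\frac{Y_u}{N-S_u}-\rho\Big).$$

The brackets are centred hypergeometric and binomial proportions, so the conditional variance is at most $K\rho/N$. Moreover,

$$\tilde p_u-\rho=\xi_u-\frac{Z_u}{N-S_{u+1}}+O(Y_u/N^2).$$

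If $i$ is a recruit, the indices with $S_u<i$ run up to and include its recruiter. Comparison with $\sum_{j\le i}(N-j)^{-1}$ gives

$$\sum_{u:\,S_u<i}\frac{Z_u}{N-S_{u+1}}=-\ell_i+O(1/N),$$

which also holds for seeds. Summing over $u$ and removing the recruiter's term, we obtain

$$\delta_i\le K\Big\{\Big(\sum_u\xi_u\Big)^2+\sum_u\xi_u^2+\rho^2+\frac n{N^2}+\Big(\sum_{u<i}\frac{Y_u}{N^2}\Big)^2\Big\}.$$

Consequently $\mathbb E\delta_i\le K\rho(1+\mathbb Ew_i)$, where $w_i=\sum_{u:\,u<i\le S_u}(S_u-i+1)^{-1}$. Interchanging sums gives $\sum_iw_i\le n(1+\log n)$ and $\sum_iw_i/i\le(1+\log n)^2$. ∎

### A.3 Proof of Proposition 1

Define $Q$ by drawing $(k_i,W_i)$ from $r_i$ and completing the turn with its conditional law under $P$. On histories that are impossible under $P$, complete it in any way consistent with the policy. By Lemma 2(a), it suffices to prove that $\mathbb E\sum_iH^2_{\rm obs}\to0$.

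Apply Lemma 1 with $L=N$ and $\theta=m_i/N$, appending at most two zero variables. This gives $H^2_{\rm deg}\le K(\delta_i+\rho)/\lambda$. By Lemma 4,

$$\mathbb E\sum_iH^2_{\rm deg}\le Kf\log N\to0 .$$

In the dense case $H^2_{\rm unc}\le2N^{-2}$, and Lemma 3 finishes the proof.

In the sparse case, Lemma 1 gives $H^2(r_i,r_i^*)\le K\rho$, and $n\rho\to0$. We may therefore work with $r_i^*$. Let $H_J$ and $H_Y$ be the distances between the marginal laws of $J_i$ and of $Y_i$. Conditional independence, Lemma 1 and (3) give

$$H^2_{\rm unc}\le2H_Y^2+2r_i^*(Y_i<C)H_J^2\le K\rho+Kq\,\frac{\delta_i}{\rho i}.$$

The expected sum is at most $K(n\rho+q\log^2N)\to0$, and Lemma 3 applies. ∎

From now on, $Q$ is built from $r_i^*$ in the sparse case, as the proof permits.

### A.4 Proofs of Theorems 1 and 3

We may work under $Q$. If the survey dies, continue to draw the $k_i$ from their reference laws. The residuals $\varepsilon_i=k_i-m_i$ are then independent.

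*Completion.* Suppose that $Q(Z_i<c_i\mid\mathcal F_{i-1})\le q'$ for all $i$, where $q'\to0$. Since $C\ge2$, death just after turn $i$ requires $Z_u<c_u$ for at least half of the $u\le i$. The probability of death is therefore at most

$$\sum_{i\ge1}2^i(q')^{i/2}\to0.\tag{4}$$

Thus compliance belongs to $\mathcal K(0)$, and it suffices to prove Theorem 3.

*The main terms.* Assume the hypotheses of part (b). As $V=o(n)$, only $o_P(n)$ respondents have $Z_i<c_i$. Hence $S_i=Ci+o_P(n)$ until $S_i$ reaches $n$, which happens at turn $n/C+o_P(n)$. It follows that

$$\sum_{i:\,c_i=C}S_i\quad\text{and}\quad\sum_{i:\,c_i>0}S_i\quad\text{both equal}\quad(1+o_P(1))\frac{n^2}{2C}.\tag{5}$$

Put $\phi_i=1-(1-\pi_i)^C=(1+o(1))CS_i/N$, and define the martingale sums

$$M_1=\sum_{i\in\mathcal T}(\mathbf 1\{W_i<C\}-\phi_i),\quad M_2=\sum_i\frac{(\bar\imath-i)\varepsilon_i}{N\lambda},\quad M_3=\sum_i\frac{\mathbb E\varepsilon_i^2-\varepsilon_i^2}{2N(1-\rho)^2}.$$

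In the dense case, $\mathcal T$ is empty with probability tending to one. In the sparse case, $Q(k_i=C)=(1+o(1))\lambda^Ce^{-\lambda}/C!$. By (5), the conditional variances of $M_1$ then sum to $(1+o_P(1))I_1$, and so do the conditional probabilities of the events $\{i\in\mathcal T,W_i<C\}$. The number of these events differs from $U$ by at most the number of violators. In both cases,

$$U=I_1+o_P(I),\qquad f|\mathcal T|=O_P(I_1).\tag{6}$$

The standardized $\varepsilon_i$ have skewness $o(1)$, kurtosis $3+o(1)$ and bounded eighth moments. Using $\rho I_2\to0$, we get $\operatorname{Var}(M_2+M_3)=(1+o(1))I_0+o(1)$. The increments of $M_2+M_3$ have fourth moments $O(I_0^2/n^2)$. The increments of $M_1$ are bounded and centred given $\mathcal F_{i-1}$ and $k_i$, so they are conditionally orthogonal to those of $M_2+M_3$.

Thus $(M_1+M_2+M_3)/\sqrt I$ has total conditional variance $1+o_P(1)$ and satisfies the conditional Lindeberg condition. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it converges in law to $\mathcal N(0,1)$.

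*The estimating functions at the true value.* Put $\psi_j(y)=\Psi_j(y/N)/N$ and $\psi=\psi_1+\psi_2+\psi_3$.

Since $\hat\lambda(1/N)=\lambda+\bar\varepsilon$, we have $\max_i|\hat\phi_i(1/N)-\phi_i|=O_P(f/\sqrt n)$. By (6), $\psi_1(1)=M_1+O_P(V+I_1/\sqrt n)$. Next, $\psi_2(1)=(\lambda/\bar k)M_2$. Finally,

$$\hat\sigma^2=\frac1n\sum_i\varepsilon_i^2+O_P(1+\lambda/n),\qquad \bar k(1-\bar k/N)=\frac1n\sum_i\mathbb E\varepsilon_i^2+O_P(1+\lambda/n).$$

As $f(1+\lambda/n)\le2$, this gives $\psi_3(1)=(1+o_P(1))M_3+O_P(1)$. Altogether,

$$\psi(1)=M_1+M_2+M_3+O_P(V)+o_P(\sqrt I).\tag{7}$$

*The root.* Uniformly for $0<y\le2$, differentiation gives $\psi_j'(y)=-(1+o_P(1))I_j$ for $j=2,3$. When $\bar k\ge1$, the function $y\mapsto\hat\phi_i(y/N)$ vanishes at zero and has second derivative $O(f^2)$. Hence $\hat\phi_i(y/N)/y$ has derivative $O(f^2)$. With (6), this yields

$$\psi(y)=\psi(1)-(y-1)\{U/y+I_0+o_P(I)\}$$

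uniformly on $(0,2]$.

With probability tending to one, the braces exceed $I/3$ throughout this interval. Also $\psi(1)=o_P(I)$. So there is a root in $(0,2]$, and every such root is $1+o_P(1)$. Using (6) again,

$$N/\hat N-1=(1+o_P(1))\,\psi(1)/I .$$

Together with (7), this proves the rate and the normal limit. The convergence of $\hat I/I$ follows from (6) and the ratio-consistency of $\hat N$, $\bar k$ and $\hat\sigma^2$.

For part (a), delete $\Psi_1$ and $M_1$ and replace $I$ by $I_0$. The remaining argument uses only completion and the independence of the $k_i$. ∎

### A.5 Proof of Theorem 2

Suppose that $h^2I$ is bounded, and use primes for the companion. Since $h^2I_3$ is bounded, $h\rho\to0$. The companion therefore satisfies Assumption 3, and it is sparse or dense along with $(N,\rho)$. By Proposition 1, we may replace $P^0$ and $P^h$ by the laws $Q$ and $Q'$ of the data in the reference models.

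We claim that, under $Q'$,

$$\sum_i\chi^2(Q_i',Q_i)\le h^2I+o_P(1).\tag{8}$$

The choice of $\lambda'$ gives $m_i'-m_i=h(\bar\imath-i)/N+O(hf^2)$. Hence

$$\frac1\lambda\sum_i(m_i'-m_i)^2=h^2I_2+o(1),\qquad \frac{(m_i'-m_i)^2}{\lambda}=O(1/n).\tag{9}$$

*Dense case.* At a cost of $o(1)$ in total variation, set $Z_i=c_i$ for all $i$ under both laws. Only the degrees remain to be compared. Apply Lemma 1 with $L=N$ and $\theta=m_i/N$, taking $N'$ of the $p_j$ equal to $m_i'/N'$ and the others zero. Writing $\sigma_i^2=m_i(1-m_i/N)$, we have

$$\alpha_i^2=\frac{(m_i'-m_i)^2}{\sigma_i^2}=O(1/n),\qquad \beta_i=\frac{h(m_i')^2}{N\sigma_i^2}+\frac{\alpha_i^2}N=O(n^{-1/2}).$$

By (9) and $\rho I_2\to0$, $\sum_i\alpha_i^2=h^2I_2+o(1)$. The first term of $\beta_i$ is $(1+o(1))h\rho/(1-\rho)$, so $\frac12\sum_i\beta_i^2=h^2I_3+o(1)$. The remaining terms in Lemma 1 sum to $o(1)$, which proves (8).

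*Sparse case.* Recall that $\chi^2(\mathrm{Poi}(a'),\mathrm{Poi}(a))=e^{(a'-a)^2/a}-1$. By (9), $\sum_i\chi^2_{\rm deg}=h^2I_2+o(1)$. Furthermore,

$$a_i'-a_i=(1+o(1))h\rho S_i,\qquad b_i'-b_i=O(hn\rho).\tag{10}$$

The divergence for $J_i$ is therefore $\chi_J^2=(1+o(1))h^2\rho S_i$. The likelihood ratio for $Y_i$ is $L_Y(y)=1+O(hn\rho)$ for $y<C$. By independence,

$$\begin{aligned}\chi^2_{\rm unc}&=\sum_{y<c_i}r_i^*(Y_i=y)\{L_Y(y)^2\chi_J^2+(L_Y(y)-1)^2\}\\&\le(1+o(1))\,h^2q\{\rho S_i+O(n^2\rho^2)\}\mathbf 1\{c_i>0\}.\end{aligned}$$

By (5) and $n\rho\to0$, these terms sum to at most $h^2I_1+o_P(1)$. Lemma 3 gives (8).

*Part (a).* Lemma 2(b) and Cauchy–Schwarz give contiguity. Along a subsequence where $I$ is bounded, take $N'=\lceil N/2\rceil$. If $\tilde N/N\to1$ under $P^0$, then $\tilde N/N'\to2$ under $P^h$.

*Part (b).* Put $\Delta=\sqrt I\log(N/\hat N)$, and suppose that $h\sqrt I\to t\ge0$. Every such $t$ is attainable with integer $N'$, because $I=O(n)$. Since $I'/I\to1$, Theorem 1 shows that $\Delta$ converges to $\mathcal N(0,1)$ under $P^0$ and to $\mathcal N(t,1)$ under $P^h$.

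Let $\Lambda$ be the density given by (8) and Lemma 2(b). Let $F_B(x)=\min(e^{tx-t^2/2},B)$ and $\zeta\sim\mathcal N(0,1)$. Expanding the square,

$$\limsup_N\mathbb E_Q\{\Lambda-F_B(\Delta)\}^2\le e^{t^2}-2\,\mathbb EF_B(\zeta+t)+\mathbb EF_B(\zeta)^2.\tag{11}$$

The right side tends to zero as $B\to\infty$.

Fix $z'>z$ and an integer $\nu$. Take companions of sizes $N_j'$ with $h_j\sqrt I\to t_j=2jz'$, for $j=0,\dots,\nu$. The events $E_j=\{\sqrt I|\log(\tilde N/N_j')|\le z\}$ are eventually disjoint. By (11),

$$\limsup_N\sum_{j=0}^\nu P^{h_j}(E_j)\le\mathbb E\max_je^{t_j\zeta-t_j^2/2}=1+\nu\{2\Phi(z')-1\}.$$

For each $N$, choose the $j$ with the smallest probability. Taking $\nu$ large and $z'$ close to $z$ proves (2). ∎

### A.6 Proof of Theorem 4

*Imitating a smaller population.* Consider the sparse case, with $h^2I_0$ bounded. The expansions (9) and (10) remain valid and give $\pi_i'-\pi_i=(1+o(1))h\pi_i\ge0$.

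Under $r_i^*$, delete each of the $Y_i$ neighbours independently with probability $(\pi_i'-\pi_i)/(1-\pi_i)$, leaving $Y_i^-$. Define a policy by drawing $Z_i$ from the conditional law of $\min(Y_i^-,c_i)$ given $(k_i,W_i)$ in this construction. It satisfies Assumption 2 and $Z_i\le W_i$.

Under the resulting law $Q$, the law of $Z_i$ given $k_i$ and the past is exactly that of the compliant companion's reference model. The two models differ only in the law of $k_i$, so

$$\sum_i\chi^2(Q_i',Q_i)=h^2I_2+o(1)\le h^2I_0+o(1).\tag{12}$$

The variables $Y_i^-$ and $Y_i-Y_i^-$ are independent Poisson, with means $\lambda+o(1)$ and $(1+o(1))ha_i$. By (4), the survey is completed with probability tending to one. A violation requires both $Y_i^-<C$ and $Y_i>Y_i^-$, so it has conditional probability at most $2qhn\rho$. The number of violators is thus stochastically dominated by a binomial variable with mean

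$$2qhn^2\rho=4ChI_1.\tag{13}$$

Proposition 1 transfers these conclusions to the actual survey, up to $o(1)$ in total variation.

*Part (a).* It suffices to argue along a subsequence. If $I$ is bounded, or $I_1\le I_0$, or $V\le\sqrt I$, then $R^2I$ is bounded. Theorem 2(a) then applies with $h\asymp R$ and compliance.

Otherwise we may assume that $I\to\infty$, $I_1>I_0$ and $V>\sqrt I$. This is a sparse case, with $V\to\infty$ and $R\le2V/I$. Choose $h\in[R/(32C),R/(16C)]$, and use the policy above for $(N,\rho)$. The mean (13) is at most $V/2$, so the policy belongs to $\mathcal K(V)$ by Chebyshev's inequality. By (12) and Lemma 2(b), the compliant companion is contiguous to this survey.

In either situation we have contiguous surveys with $\log(N/N')\asymp R$. No estimator has error $o_P(R)$ in both.

*Part (b).* In the dense case $I/I_0\to1$, and Theorem 2(b) applies with $z$ slightly enlarged.

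In the sparse case, take companions with $h_j\sqrt{I_0}\to t_j=2jz'$, for $j=0,\dots,\nu$. The smallest population is a companion of each of the others, so let each imitate it. By (13), the mean number of violators in each reference model is $O(I_1/\sqrt{I_0})=o(V)$. All these policies therefore belong to $\mathcal K(V)$.

The reference models share the conditional law of $Z_i$ given $k_i$ and the past. Hence (12) holds between model $j$ and model $0$. The argument leading from (11) to (2) now applies with $\Delta=\sqrt{I_0}\log(N/\hat N_0)$, using Theorem 3(a) in place of Theorem 1. ∎
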